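# CONTROLLED RANDOM WALKS WITH WEAKLY RANDOM COSTS, AND SMOOTH NOISE-REDUCED EDEN GROWTH IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

In the control problem of Kesten and Spitzer a random walk may refuse the steps offered to it. We give the sites of $\mathbb Z^d$ i.i.d. waiting costs and take a half-space as the target. If $d\ge10^4$ and the costs are sufficiently concentrated near $1$, then for all but a small fraction of orientations the optimal cost stays within a bounded mean square distance of a linear function. With gamma costs, the optimal cost is the occupation time of the Eden model in which a site must be hit $k$ times. For such dimensions and orientations, and large $k$, this model therefore grows a front of bounded width.

---

A particle on $\mathbb Z^d$ is offered each of its $2d$ nearest neighbor steps at rate one, and may accept or refuse each offer. It pays $w_x>0$ per unit time spent at $x$, and seeks to reach a target at least expected cost. For $w\equiv1$ and a one-point target this is a case of the problem of Kesten and Spitzer [12]. With general costs their equation for the optimal value reads

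$$\mathcal HV(x):=\sum_{x'\sim x}(V(x)-V(x'))^+=w_x. \tag{1}$$

Our starting point is that (1) is also a growth rule. If $V(x)$ is the time at which $x$ becomes occupied, then (1) says that this happens when the accumulated exposure of $x$ to occupied neighbors reaches $w_x$. The growth process thus inherits the convexity and the optimal strategies of a control problem.

**DEFINITION 1.** Let $\partial U$ be the outer boundary of $U\subset\mathbb Z^d$, and $\bar U=U\cup\partial U$. A function $V$ on $\bar U$ is a *solution* on $U$ if $\mathcal HV=w$ there, and a *subsolution* if $\mathcal HV\le w$. When other costs $\bar w$ are meant we say $\bar w$-subsolution. Distances between such functions are supremum distances on $\bar U$. The *chain* $X_i$ of a solution $V$ jumps from $x$ to a uniform point of the go-set $A(x)=\{x'\sim x:V(x')<V(x)\}$, until the time $\tau$ at which it leaves $U$. Its path is self-avoiding.

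**LEMMA 1.** (i) *If $V$ is a solution on $U$ and $x\in U$, then $V(x)\le V(x')+w_x$ for $x'\sim x$, and for any function $\psi$,*

$$(V-\psi)(x)\ge E^x(V-\psi)(X_1)+\frac{w_x-\mathcal H\psi(x)}{|A(x)|}. \tag{2}$$

*Thus $V-\psi$ is a supermartingale along the chain of $V$ whenever $\psi$ is a subsolution.*

(ii) *Maxima and convex combinations of subsolutions are subsolutions. If $\phi$ is increasing, with slope at most $c$ on $[\min_{x'\sim x}\psi(x'),\psi(x)]$, then $\mathcal H\phi(\psi)(x)\le c\,\mathcal H\psi(x)$.*

(iii) *On a finite set there is exactly one solution with given boundary values. It dominates every subsolution with smaller boundary values.*

(iv) *Let $\Theta$ be a function. For each $z\in\bar U$ let $\psi_z$ be a subsolution on a set $B_z\ni z$ of uniformly bounded diameter, with $\psi_z(z)\ge\Theta(z)$ and $\psi_z<\Theta$ on $\partial B_z$. Then the upper envelope of the $\psi_z$ is a subsolution on $U$, and is at least $\Theta$ on $\bar U$.*

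PROOF. Parts (i) and (ii) follow from $\mathcal H\psi(x)=\max_A\sum_{x'\in A}(\psi(x)-\psi(x'))$, where $A$ ranges over sets of neighbors. In (iii), the largest subsolution with the given boundary values is a solution, since otherwise one of its values could be raised. Comparison and uniqueness follow from (2). In (iv), a piece that attains the envelope at $x\in U$ is at least $\Theta(x)$ there. So $x\in B_z$, and the envelope dominates that piece at the neighbors of $x$. $\square$

From now on the costs are i.i.d., with law $\mathbb P$. We keep $P^x,E^x$ for the chain.

**DEFINITION 2.** The costs are *$N$-concentrated* if $\mathbb E[w^N+w^{-N};\,|w-1|>1/N]\le1/N$.

For a unit vector $u$, let $T_u$ be any measurable nonnegative solution on $\{u\cdot x>0\}$ that vanishes elsewhere. One is obtained as the increasing limit of solutions on finite sets with zero boundary values.

**THEOREM 1.** *Let $d\ge10^4$, $n\ge2$ and $\epsilon>0$. There is an $N_0$ such that, if the costs are $N$-concentrated with $N\ge N_0$, then for every unit vector $u$ outside a set of normalized measure $\epsilon$ there is a constant $c(u)>0$ with*

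$$\sup_{x:\,u\cdot x>0}\ \mathbb E\,|T_u(x)-c(u)\,u\cdot x|^n<\infty .$$

**REMARK 1.** Example 1 applies this to the noise-reduced Eden model, studied numerically in [10], [19]. The theory of Kardar, Parisi and Zhang [9] predicts that weakly noisy growth has bounded fluctuations when $d\ge4$. The published proofs of such a phase known to us treat directed polymers [8], [3] and the KPZ equation [14], where an exponential transformation makes the problem linear. Bakhtin and Khanin [1] conjectured a weak disorder phase for general convex Hamiltonians. No such transformation is available for (1), which is moreover neither directed nor differentiable.

For first-passage percolation and related growth models, the variance bounds in [11], [2], [5] are linear in the distance or save a logarithm. Bounded variance is known along a flat edge of the limit shape [6], [20], which is produced by a large atom at the minimal passage time. No atom is needed here.

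**REMARK 2.** We do not reach $d=4$, we do not identify the exceptional orientations, and we say nothing about the original Eden model. The induction over scales with sparse defects follows the general plan of [4] and [18]. Lemma 5 is a version of the perturbed test function method [7], and Lemma 8 adapts a coupling argument of the kind used in [13]. The use of directions in which convexity supplies a curvature bound goes back to [16].

We shall use Martin's bound for greedy lattice animals [15]. If $Y_x\ge0$ are i.i.d., then almost surely every sufficiently large finite connected set $S\ni0$ satisfies

$$\sum_{x\in S}Y_x\le C_d|S|\int_0^\infty\mathbb P(Y_0>s)^{1/d}\,ds. \tag{3}$$

If a stationary field is i.i.d. along each coset of $L\mathbb Z^d$, splitting into cosets gives (3) with an extra factor $L^d$. For $Y=|w-1|$ the integral tends to zero as $N\to\infty$. In particular, long self-avoiding paths from a fixed site have total cost at least half their length.

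We first select the orientations. Let $V_L^\xi$ be the solution on $[-L,L]^d$ with boundary values $\xi\cdot x$, and put $G(\xi)=\limsup_L(-V_L^\xi(0)/L)$.

**LEMMA 2.** *The function $G$ is convex and nonrandom. For $|\xi|_1\le3$, the chain of $V_L^\xi$ has $E^0\tau\le C_dL$ for all large $L$. Uniformly in such $\xi$, $G(\xi)\to|\xi|_1-1$ as $N\to\infty$.*

PROOF. Convexity follows from Lemma 1(ii) and (iii). By (2), changing one cost changes $V_L^\xi(0)$ by at most the same amount, so the zero-one law applies. Taking $\psi=0$ in (2) bounds the expected sum of the costs along the chain by $C_dL$, and hence bounds $E^0\tau$. By (2) and (3), replacing $w$ by $1$ changes $G$ by an amount that vanishes as $N\to\infty$.

When $w\equiv1$, the law of large numbers shows that no strategy leaves the cube in expected time less than $L-o(L)$. Accepting exactly the steps that point toward the best corner costs $(1-|\xi|_1)L+o(L)$, boundary value included. $\square$

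Let $|\cdot|_*$ be the gauge of the convex set $\{G\le0\}$. Since $G(0)\le-1/2$, convexity gives

$$\big||\xi|_*-1\big|\le C_d|G(\xi)|,\qquad |\xi|_1\le3. \tag{4}$$

By symmetry we consider only $u$ with positive coordinates. Write $\mathbf 1=(1,\dots,1)$.

**LEMMA 3.** *There is a $b=b(d,\epsilon)>0$ such that, for any $M>0$ and all large $N$, the following holds outside a fraction $\epsilon$ of the directions $u$. The vector $p=u/|u|_*$ has $p_i\ge b$, and there is a vector $v$ with $p\cdot v=1$ and*

$$0\le|p+q|_*-1-v\cdot q\le M|q|^2,\qquad|q|\le b. \tag{5}$$

*Moreover $|p|_1\to1$ and $v\to\mathbf 1$ uniformly as $N\to\infty$.*

PROOF. On compact subsets of the open orthant, the convex function $|\cdot|_*$ tends uniformly to $\xi\cdot\mathbf 1$. So its gradient tends to $\mathbf 1$, and the mass of its Laplacian tends to zero. Fix $M'>0$. By the weak maximal inequality, for all $\xi$ outside a set of vanishing measure, the function is differentiable at $\xi$ and its Laplacian gives mass at most $M's^d$ to each ball about $\xi$ of radius $s$ below a fixed bound.

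At such a point the excess over the tangent plane is nonnegative and subharmonic, with spherical means at most $C_dM's^2$. It is therefore at most $C_dM'|q|^2$. Homogeneity carries the bound along the ray through $\xi$. $\square$

Fix such a $u$. We use the coordinates $t=p\cdot x$ and $y=$ the orthogonal projection of $x$ on $v^\perp$. The symbols $\nabla$ and $\Delta$ refer to $y$. Distances are measured by $\|x\|=\max(|t|^{1/2},|y|)$, and $B(z,\rho)$ is the set of sites within distance $\rho$ of $z$. Put

$$\mathcal N_\eta f=\partial_tf-\tfrac12\Delta f+\eta(|\nabla^2f|+|\nabla f|^2),\qquad \pi_{z,\rho}=\frac{|y-y(z)|^2}{\rho^2}+\frac{(t-t(z))^2}{\rho^4}.$$

The derivative $\partial_t^i\nabla^j$ has *order* $2i+j$. An *$\eta$-test function* at $(z,\rho)$ satisfies $\mathcal N_\eta f\le0$ for $\|x-z\|\le\rho$, and has derivatives of each order $k\le4$ bounded by $\rho^{-k}$ for $\|x-z\|\le2\rho$. For each $r$, tile space by congruent coordinate boxes of diameter at most $r$ and inradius at least $c_dr$, called *$r$-cells*.

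Put $a=1/100$, $\gamma=3(d-1)/4$ and $\beta=10(d+n)$. We then choose, in this order, a large $m$, a large $J$, a small $\epsilon_0$, a small $\eta_*$, a large $R_0$ and a large $N$. Let $K=2/\epsilon_0$ and $M=\eta_*/20$. Constants $C_d,c_d$ depend only on $d$. Other constants may depend on anything chosen before $R_0$.

The next definition describes an approximate flat front at a given scale. Where the true costs are too irregular, they are raised artificially.

**DEFINITION 3.** Let $\zeta=r^{-a/2}$. A *scheme of radius $r$ and tolerance $\eta$* consists of a function $\Phi$, functions $\chi^q$ and nonrandom numbers $\mu_q\in[0,2M|q|^2]$ for $q\perp v$ with $|q|\le\zeta/r$, a division of the sites into *good* and *bad*, and finitely many *surcharges* attached to each bad site.

A surcharge attached to $z$ is a triple $(Q,\alpha,l)$ with $Q\subset B(z,7r)$ and $\alpha,l>0$. It multiplies the costs on $Q$ by $e^\alpha$, and its *weight* is $\alpha l$. We write $\bar w$ for the resulting costs, and $W(S)$ for the total weight attached to a set $S$.

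All these objects, with $\Phi-t$ in place of $\Phi$, are translation covariant functions of $w$, determined at $z$ by the costs in $B(z,100r)$. We require the following.

(A) Everywhere $|\Phi-t|\le\zeta r^2$ and $\mathcal H\Phi\le(1+r^{-3})\bar w$. Each surcharge has $\operatorname{osc}_{\bar Q}\Phi\le l-\zeta$. Also $\chi^0=0$ and $|\chi^q-\chi^{q'}|\le\zeta r|q-q'|+1/r$.

(B) If $r^{1-a}\le\rho\le r^{1+a}$ and $f$ is an $\eta$-test function at $(z,\rho)$, then some $\bar w$-subsolution on $B(z,\rho)$ is within $\zeta$ of $\Phi+f$.

(C) If $z$ is good, then for each $q$ some solution on $B(z,r)$ is within $1/r$ of $\Phi+q\cdot y+\chi^q-\mu_qt$.

(D) If $z$ is bad, then some $\bar w$-subsolution on $B(z,r)$ is within $\zeta$ of $\Phi-\zeta^{1/2}\pi_{z,r}$.

(E) Let $z$ be good, and let $V,V'$ be solutions on $B(z,r)$ such that $V-\Phi$ and $V'-\Phi$ have oscillation at most $1/\log r$. Then $\omega(z,r/K)\le\frac12\omega(z,r)$, where $\omega(z,s)$ denotes the oscillation of $V-V'$ on $\bar B(z,s)$.

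(F) For every finite set $\Gamma$ of $r$-cells,
$$\mathbb E\big[e^{JW(\Gamma)};\text{ each cell of }\Gamma\text{ contains a bad site}\big]\le r^{-\beta|\Gamma|}.$$

**THEOREM 2.** *For $d\ge10^4$, with $u$ and the constants chosen as above, there is a scheme of tolerance at most $\eta_*$ at each of the radii $R_0,R_1,\dots$, where $R_{j+1}=R_j^{1.14}$.*

The proof occupies Lemmas 4 to 11. Our bad sets will be unions of balls of radius $3r$. The *standard surcharges* attach to each bad site $z$ the triple

$$Q=B(z,7r),\qquad \alpha=\zeta^{1/3}r^{-2}/|B(0,3r)|,\qquad l=100r^2 .$$

They weigh at most $1$ per cell. For each bad $z$ they multiply the costs on $B(z,r)$ by at least $1+\zeta^{1/3}r^{-2}$.

**LEMMA 4.** *There is a scheme of radius $r=R_0$ and tolerance $\eta_*/2$.*

PROOF. Take $\Phi=t$, $\chi^q=0$ and $\mu_q=0$. Call $x$ atypical if $|w_x-1|>1/N$, and let the bad sites be those within $3r$ of an atypical site. Use the standard surcharges, and add $(\{x\},\log(1/w_x),3)$ at each atypical $x$ with $w_x<1$. Then $\bar w\ge1-1/N$.

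Let $o(1)$ refer to $N\to\infty$ with $r$ fixed. If $f$ obeys the derivative bounds in (B), the lower neighbors of $x$ for $t+f$ are the $x-e_i$. Taylor's formula gives

$$\mathcal H(t+f)=1+\partial_tf-\tfrac12\Delta f+O(\rho^{-3})+o(1).$$

This proves (D), and dividing $t-t(z)+f$ by $1+C\rho^{-3}$ proves (B). Since $\mathcal H(t+q\cdot y)=1+o(1)$, we obtain (A), and (C) follows by comparison with multiples of this linear function.

In (E), both chains are the walk with uniform steps $-e_i$, because $1/\log r<b$. Start two such walks in $\bar B(z,r/K)$, and run them until their coordinate sum is $\lceil r^2/K\rceil$ below that of $z$. For large $K$, the local limit theorem couples them so that, with probability at least $1/2$, they end at the same site without having left $B(z,r)$. This gives (E).

Finally $\mathbb Ee^{2JW(\Gamma)}\le(2e^{2J})^{|\Gamma|}$, while all cells of $\Gamma$ contain bad sites with probability $o(1)^{|\Gamma|}$. The Schwarz inequality gives (F). $\square$

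Suppose now that we have a scheme of radius $r\ge R_0$ and tolerance $\eta\ge\eta_*/2$. Put

$$r_1=r^{1.01},\quad r_2=r^{1.11},\quad r_3=r^{1.12},\quad r_4=r^{1.13},\quad R=r^{1.14},\quad r_5=r^{1.16},$$

and $\zeta'=R^{-a/2}=r^{-0.57a}$. We shall construct a scheme of radius $R$ and tolerance $\eta'=\eta+\zeta^{1/3}$. As $R_0$ is large, the tolerances never exceed $\eta_*$.

**LEMMA 5.** *Suppose that, within distance $2r$ of $\bar U$, the derivatives of $f$ of each order $1\le k\le4$ are $O(r^{-k-a})$. Let $e(z)$ be the supremum within $2r$ of $z$ of $r^k$ times the absolute derivatives of order $k=3,4$. Suppose that on $\bar U$, with a sufficiently large $C_d$,*

$$\partial_tf-\tfrac12\Delta f+\eta'|\nabla^2f|+5M|\nabla f|^2\le-C_dr^{-2}(e+1/r). \tag{6}$$

*Then some $\bar w$-subsolution on $U$ is within $O(r^{-a})$ of $\Phi+f$.*

PROOF. Let $\Theta(x)=\Phi(x)+f(x)+\chi^{\nabla f(x)}(x)$. For each $z\in\bar U$ we find a number $\delta=O(r^{-a})$ and a $\bar w$-subsolution on $B(z,r)$ within $\delta$ of $\Theta-3\delta\pi_{z,r}$. After raising it by $\delta$ we can apply Lemma 1(iv). Take $z=0$ and $f(0)=0$.

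Suppose $0$ is good. With derivatives evaluated at $0$, put

$$H=r^2(|\partial_tf|+|\nabla^2f|+|\nabla f|^2)+e+1/r,\qquad\theta=\zeta^{-1/2}H,\qquad q=\nabla f/(1-\theta),$$

and let $\delta$ be a large dimensional multiple of $\zeta^{1/2}H+e+1/r$. Then $\theta<1/2$ and $|q|\le\zeta/r$. Define

$$h=(\partial_tf+(1-\theta)\mu_q)\,t+\tfrac12\nabla^2f(y,y)-3\delta\pi_{0,r}.$$

The derivatives of $h/\theta$ of order $k$ are $O(\zeta^{1/2}r^{-k})$. If $-\nu$ is the left side of (6), then

$$\theta\,\mathcal N_\eta(h/\theta)\le-\nu-\zeta^{1/3}|\nabla^2f|-M|\nabla f|^2+C_d\delta r^{-2}\le0 .$$

The last step uses (6) and $|\partial_tf|\le\nu+C_d(|\nabla^2f|+|\nabla f|^2)$. So $h/\theta$ is an $\eta$-test function.

Combine its subsolution from (B), with weight $\theta$, and the solution from (C), with weight $1-\theta$. These contribute an error $\theta\zeta+1/r$. The Taylor remainder of $f$ is at most $C_de$. By (A),
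$$|(1-\theta)\chi^q(x)-\chi^{\nabla f(x)}(x)|\le C_d(\theta\zeta+1/r).$$
The total is at most $\delta$.

Suppose $0$ is bad. Then $\Theta-\Phi=O(r^{-a})$ on $\bar B(0,r)$. Let $\delta$ be a large multiple of $r^{-a}$. Combine the subsolution from (D), with weight $3\delta\zeta^{-1/2}$, and $\Phi/(1+r^{-3})$, with the remaining weight. $\square$

Let $f$ be an $\eta'$-test function at $(z,\rho)$ with $r_1\le\rho\le r_5$. Lemma 5 applies to

$$\hat f=f-Cr^{-a}(t-t(z))/\rho^2, \tag{7}$$

even on a ball of radius $\rho(1+O(r^{-a}))$. Hence (B), with $\eta'$ in place of $\eta$, holds for all $r^{1-a}\le\rho\le r_5$.

Next we remove surcharges from isolated defects. The point is that a controller must pay about $\log r$ to steer into one of them.

Join two bad sites if their distance is at most $4r_2$, and call the components *clusters*. A cluster is *small* if it does not contain $J$ sites at mutual distances greater than $r$. If a cluster is not small, it has $J$ such sites within $Cr_2$ of each of its points.

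A small cluster $\mathcal C$ has diameter $O(r_2)$. Its *zone* is the set of sites within $r_2$ of it. Its *centers* are a maximal subset with mutual distances greater than $r$, chosen greedily in lexicographic order. It is *light* if $W(\mathcal C)\le\log r$ and $w\le r$ on its zone.

In each small cluster multiply every $\alpha$ by $1-\theta_{\mathcal C}$, where $\theta_{\mathcal C}=\min(1,\log r/W(\mathcal C))$, and delete the surcharges that vanish. Call the new costs $w^\sharp$. With $I_Q$ the smallest interval containing $\Phi(\bar Q)$, and with the original $\alpha$, put

$$\phi_{\mathcal C}(s)=s-\int_{-\infty}^s\Big[1-\exp\Big(-\theta_{\mathcal C}\sum_{(Q,\alpha,l)\text{ in }\mathcal C}\alpha\,1_{I_Q}(s')\Big)\Big]ds'.$$

Then $s-\log r\le\phi_{\mathcal C}(s)\le s$. By (A) and Lemma 1(ii),

$$\mathcal H\phi_{\mathcal C}(\Phi)\le(1+r^{-3})w^\sharp\quad\text{on the zone of }\mathcal C. \tag{8}$$

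Let $g(t,y)$ be the space-time convolution of the heat kernel with $(1+t^2+|y|^4)^{-(\gamma+2)/4}$. Since $0<\gamma<d-1$, splitting the integral into dyadic shells gives

$$g\asymp(1+\|x\|)^{-\gamma},\qquad(\partial_t-\tfrac12\Delta)g\asymp(1+\|x\|)^{-\gamma-2}, \tag{9}$$

and bounds the derivatives of order $k\le4$ by $C_d(1+\|x\|)^{-\gamma-k}$. Write $g_\rho=g(t/\rho^2,y/\rho)$. Let $\Gamma_{\mathcal C}(x)=r\sum_ig_{r_1}(x-z_i)$, summed over the centers $z_i$ of $\mathcal C$.

Define $\Phi^\sharp=\Phi$ off the zones. On the zone of a small cluster that is not light, put

$$\Phi^\sharp=\max\{\Phi-2\log(1+\Gamma_{\mathcal C}),\ \phi_{\mathcal C}(\Phi)-1\}. \tag{10}$$

On the zone of a light cluster, let $\Phi^\sharp$ be the solution with boundary values $\Phi$. In all cases $|\Phi^\sharp-t|\le Cr_2^2$, and $\Phi^\sharp(x)$ is determined by the costs within $Cr_2$ of $x$.

**LEMMA 6.** *If $r_3\le\rho\le r_5$ and $f$ is an $\eta'$-test function at $(z,\rho)$, then some $w^\sharp$-subsolution on $B(z,\rho)$ is within $O(r^{-a})$ of $\Phi^\sharp+f$.*

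PROOF. Let $\Gamma$ be the sum of the $\Gamma_{\mathcal C}$ over the small clusters that meet $B(z,2\rho)$. There are $O((r_5/r_2)^{d+1})$ of them, and each term is $O(r(r_1/r_2)^\gamma)$ off its own zone. So at any site the terms belonging to other zones sum to at most $1/r$.

Put $h=-2\log(1+\Gamma)$ and
$$S=\frac{r}{1+\Gamma}\sum_i\frac{g_{r_1}(x-z_i)}{(r_1+\|x-z_i\|)^2},$$
summed over all the centers involved. By (9),

$$\mathcal N_{\eta'}h\le-\frac{2}{1+\Gamma}\Big[(\partial_t-\tfrac12\Delta)\Gamma-\eta'|\nabla^2\Gamma|\Big]-(1-6\eta')\frac{|\nabla\Gamma|^2}{(1+\Gamma)^2}\le-c_dS.$$

The derivatives of $h$ of order $k\ge1$ are $O(r_1^{-k})$. For $k=3,4$ they are $O(Sr_1^{2-k})$, by Hölder's inequality. Also $S$ varies by a bounded factor over distances $2r$. As $10M\le\eta'$, the function $\hat f+h$ satisfies (6), with $\hat f$ as in (7). Lemma 5 gives a $\bar w$-subsolution $\psi$ within $O(r^{-a})$ of $\Phi+f+h$, on a ball containing $\bar B(z,\rho)$ and all zones that meet it.

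Consider one of these zones. On it $f$ varies by $O(r^{-a})$. By (8), it carries a $w^\sharp$-subsolution $\psi_{\mathcal C}$ within $O(r^{-a})$ of $\phi_{\mathcal C}(\Phi)-1+f$. On the boundary of the zone, $\psi>\psi_{\mathcal C}$. Within $8r$ of $\mathcal C$ we have $h\le-2\log r+C_d$, so $\psi<\psi_{\mathcal C}$ there. Elsewhere in the zone $w^\sharp=\bar w$.

Replacing $\psi$ by $\max(\psi,\psi_{\mathcal C})$ on each zone therefore gives a $w^\sharp$-subsolution, which on the zone is within $O(r^{-a})$ of (10) plus $f$. On each light zone, where $w^\sharp=w$, replace it once more by the solution with the same boundary values. This only raises it, so it remains a subsolution. By comparison it is now within $O(r^{-a})$ of $\Phi^\sharp+f$. $\square$

Subsolutions of this kind force the optimal chain to resemble Brownian motion.

**DEFINITION 4.** A solution $V$ on $U$ is *diffusive* at $(z,\rho)$, where $\rho\ge R_0^{1-a}$, if for every $\eta_*$-test function $f$ at $(z,\rho)$ some subsolution on $B(z,\rho)\cap U$ is within $\eta_*$ of $V+f$. A *move* of radius $\rho$ from $x$ runs the chain until it leaves $B(x,\rho)\cap U$.

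**LEMMA 7.** (i) *If $V$ is diffusive at $(x,\rho)$, the endpoint $X$ of the move satisfies*

$$P^x(X\in U)\le2d\rho^{-2}E^x[t(x)-t(X)]+C_d\eta_*. \tag{11}$$

*Hence, if $V$ is diffusive at radius $\rho$ at every site, and $t$ stays in an interval of length $\rho^2/8d$ along the chain, the chain travels farther than $k(\rho+1)$ with probability at most $2^{-k}$.*

(ii) *Let $\delta(x)$ be the distance to a set of at most $J$ sites. Suppose $V$ is diffusive at $(x,\delta(x)/4)$ whenever $x\in U$ and $\delta(x)\ge2\rho$. Then the chain from $x$ reaches $\{\delta\le\rho\}$ with probability at most $C_dJ(\rho/\delta(x))^\gamma$.*

(iii) *Let two solutions on $B(z,\rho)$ be diffusive at $(z,\rho)$, and start their chains in $\bar B(z,\sigma\rho)$, where $\epsilon_0\le\sigma\le1/4$. The exit points can be coupled to lie within $\epsilon_0\rho$ of each other, except with probability $C_d\sigma$. Each lies in a given ball of radius $4\sqrt{\epsilon_0}\rho$ with probability at most $C_d\sqrt{\epsilon_0}$.*

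PROOF. Suppose $(\partial_t-\frac12\Delta)f\le0$ on the ball, and the derivatives of $f$ of order $k\le4$ are at most $A\rho^{-k}$ on the doubled ball. Then $f/2A-C_d\eta_*(t-t(z))/\rho^2$ is a test function. By Lemma 1(i), the exit point $X$ from $B(z,\rho)\cap U$ satisfies

$$E^xf(X)\ge f(x)-C_dA\eta_*. \tag{12}$$

Part (i) follows on taking $f=-\pi_{x,\rho}-2d(t-t(x))/\rho^2$.

For (ii), let $\Gamma$ be the sum of the translates of $g_\rho$ by the given sites, and let $s=\delta(x)/4$. On the ball of radius $s$ about $x$ we have $\Gamma\asymp\Gamma(x)$ and $(\partial_t-\frac12\Delta)\Gamma\ge c_d\Gamma(x)/(Js^2)$. By (12),

$$\frac{E^x[\Gamma(X);X\in U]}{\Gamma(x)}\le1-\frac{c_d}{Js^2}E^x[t(x)-t(X)]-c_dP^x(X\notin U)+C_d\eta_*.$$

By (11) this is at most $1$. So $\Gamma$, observed after each move and set to zero off $U$, is a supermartingale until $\delta<2\rho$. At that point $\Gamma\ge c_d$, and no earlier move can reach $\{\delta\le\rho\}$. This proves (ii).

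For (iii), rescale the ball to unit size and let $\eta_*\to0$, $\rho\to\infty$. Any limit of exit laws satisfies (12) without error. The choice $f=-((t-\frac12)^+)^5$ shows that it does not charge the top. It also reproduces every function that solves the heat equation near the closed cylinder. These functions are dense among continuous functions on the bottom and sides, so the limit is the exit law of Brownian motion run backward in $t$. By interior estimates, those laws differ by at most $C_d\sigma$ in total variation, and they give mass at most $C_ds$ to a ball of radius $s$. Thus (iii) holds once $\eta_*$ is small and $R_0$ is large. $\square$

The difference $V-V'$ of two solutions is a submartingale along one of their chains and a supermartingale along the other. So couplings control the oscillation $\omega$ defined in (E).

**LEMMA 8.** *Let $V,V'$ be solutions on $B(z,\rho)$, diffusive in every sub-ball of radius at least $\rho_0$. Suppose $\omega(x,\rho_0)\le\frac12\omega(x,K\rho_0)$ whenever $\|x-z\|+K\rho_0\le\rho$. Then*

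$$\omega(z,s)\le C_d\sqrt{s/\rho}\;\omega(z,\rho),\qquad K\rho_0\le s\le\rho .$$

PROOF. Put $\delta(x)=\rho-\|x-z\|$ and $\varphi(s)=\sqrt s+3\sqrt{K\rho_0}$. Let $(x,s)$ maximize $\omega(x,s)\sqrt{\delta(x)}/\varphi(s)$ subject to $\rho_0/4\le s\le\delta(x)$. We may assume that the maximum is positive. It suffices to show that $\delta(x)\le16\varphi(s)^2/\sigma$ for a small $\sigma=\sigma(d)$. Suppose not.

If $s\le\rho_0$, the pair $(x,K\rho_0)$ gives a larger value, because $\frac12\varphi(K\rho_0)<\varphi(s)$. If $s>\rho_0$, Lemma 7(iii) in $B(x,s/\sigma)$ gives

$$\omega(x,s)\le(1-C_d\sigma)\max_{x'\in\bar B(x,s/\sigma)}\omega(x',s/4)+C_d\sigma\,\omega(x,2s/\sigma).$$

By maximality, for small $\sigma$,
$$\varphi(s)\le\big(\varphi(s)-\tfrac14\sqrt s\big)\Big(1+\frac{4s}{\sigma\delta(x)}\Big)<\varphi(s),$$
which is absurd. $\square$

For $R\le\rho\le r^{1.15}$, call $B(z,\rho)$ *clean* if, in $B(z,2\rho)$, there are not $J$ bad sites at mutual distances greater than $r$, the total weight is at most $\log r$, and $w\le r$. Then all clusters that meet $B(z,3\rho/2)$ are light, they have fewer than $J$ centers in all, and $w^\sharp=w$ on $B(z,4\rho/3)$.

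Let $\#(\Lambda)$ be the number of cells of $\Lambda$ that contain bad sites. Summing (F) over the possible sets of such cells gives

$$\mathbb E\big[e^{JW(\Lambda)}r^{\beta\#(\Lambda)/2}\big]\le(1+r^{-d})^{|\Lambda|}. \tag{13}$$

A doubled ball meets at most $r^d$ cells. Hence

$$\mathbb P(B(z,\rho)\text{ is not clean})\le r^{-J/2}. \tag{14}$$

A solution on a subset of a clean ball is *flat* if $V-\Phi^\sharp$ has oscillation at most $1/\log r$. By Lemma 6, it is diffusive at all radii in $[r_3,r_5]$. Since $V$ decreases along its chain, $t$ never rises along that chain by more than $r_3^2$.

**LEMMA 9.** (i) *On any subset of a clean ball, the solution with boundary values $\Phi^\sharp$ is within $O(r^{-a})$ of $\Phi^\sharp$.*

(ii) *If $B(x,\rho)$ lies in a clean ball and $r_4\le\rho\le R$, then any two flat solutions on it satisfy $\omega(x,\rho/K)\le\frac12\omega(x,\rho)$.*

PROOF. (i) By comparison it suffices to treat the union $U$ of the clean ball and the zones that meet its closure. Let $V$ be the solution on $U$. Lemma 6 with $f=0$ gives the lower bound.

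Remove from $U$ the sites within $r_1$ of a center. On the remaining set $U^\circ$ all sites are good and $\bar w=w$. Let $V^\circ$ be the solution on $U^\circ$ with boundary values $\Phi$. By (A), $V^\circ\ge\Phi-r^{-1/2}$.

For the reverse bound, make successive moves of radius $r$ in $U^\circ$, each time using the solution provided by (C) with $q=0$. It is diffusive by (B). Summing (11) shows that the expected number of moves is $O(r_5^2/r^2)$. Each move lowers the expectation of $V^\circ-\Phi$ by at most $2/r$. So $V^\circ\le\Phi+r^{-1/2}$.

The extension of (B) now shows that $V^\circ$ is diffusive. By Lemma 7(ii), its chain from a site outside the zones reaches the removed set with probability at most $r^{-10}$. On that set $V-\Phi\le r^5$, because $w\le r$. Therefore $V\le\Phi+2r^{-1/2}$ outside the zones. Comparison extends the bound, with $\Phi^\sharp$ in place of $\Phi$, into the zones.

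(ii) Apply Lemma 7(iii) in $B(x,\rho/2)$ with $\sigma=\epsilon_0$. Except with probability $C_dJ\sqrt{\epsilon_0}$, the exit points $X,X'$ are within $\epsilon_0\rho$ of each other and $\bar B(X,\sqrt{\epsilon_0}\rho)$ meets no zone. In that ball, (E) and the extension of (B) let us apply Lemma 8 with $\rho_0=r/K$. Hence
$$\omega(x,\rho/K)\le C_d(\epsilon_0^{1/4}+J\epsilon_0^{1/2})\,\omega(x,\rho),$$
and the factor is at most $1/2$ by the choice of $\epsilon_0$. $\square$

So far the accuracy has deteriorated from $1/r$ to $r^{-a}$. The high dimension now restores it.

Write $\ell(x)=\mathbf 1\cdot x$. For $q\perp v$ with $|q|\le\zeta'/R$, let $V_z^q$ be the solution with boundary values $\Phi^\sharp+q\cdot y$ on the cylinder

$$\{x:|\ell(x-z)|\le200dR^2,\ |y(x-z)|\le R\log^2R\}.$$

Let $\mathcal F_x$ be generated by the costs in $B(x,r_4)$, and define the stationary fields
$$F^q(x)=\mathbb E[V_x^q(x)\mid\mathcal F_x]-(p+q)\cdot x.$$
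We write $\|\cdot\|_m$ for the norm in $L^m(\mathbb P)$.

**LEMMA 10.** *There are numbers $c_q=O(r^{-4a})$ such that, with $\xi_q=p+q+c_q\mathbf 1$, every $x\in\bar B(0,R)$ satisfies*

$$\|V_x^q(x)-(p+q)\cdot x-F^q(x)\|_m\le r^{-20},\qquad\|V_0^q(x)-\xi_q\cdot x-F^q(x)\|_m\le r^{-14}, \tag{15}$$

$$\|(F^q-F^{q'})(x)-\mathbb E(F^q-F^{q'})(x)\|_m\le2r^{-3a/4}R|q-q'|+r^{-19}. \tag{16}$$

PROOF. Throughout, $x,z,z'$ lie in $B(0,5R)$. Let $\Omega$ be the event that $B(0,r^{1.15})$ is clean. On $\Omega$, Lemma 9(i) shows that every $V_z^q$ is flat and within $r_3^2$ of $t$. Always $|V_z^q|\le CR^2(1+\max w)$, the maximum being over the cylinder. So by (14) and the choice of $J$, the complement of $\Omega$ contributes at most $r^{-100d}$ to each norm below.

*Step 1. Distant costs do not matter.* Divide the sites outside $B(x,r_4)$ according to their $r_3$-cells, and resample one of these blocks, at distance $s$ from $x$. The equation and the boundary values change only within $r_3$ of the block. If both configurations are in $\Omega$, then Lemmas 1(i) and 7(ii), applied to each of the two chains, show that $V_z^q(x)$ changes by at most $Cr^3(r_3/s)^\gamma$.

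At most $r^d$ blocks are relevant. Reveal them one at a time. The inequalities of Burkholder and Minkowski give

$$\|V_z^q(x)-\mathbb E[V_z^q(x)\mid\mathcal F_x]\|_m\le Cr^3(r_4/r_3)^{(d+1)/2-\gamma}+r^{-21}\le r^{-20}, \tag{17}$$

since $d\ge10^4$. This proves the first part of (15).

*Step 2. The mean depends only on the level.* By covariance, $\mathbb EV_z^q(x)=(p+q)\cdot x+\nu^q(x-z)$ for some function $\nu^q$. If $\ell(z)=\ell(z')$, the two cylinders have the same top, bottom and boundary values. By Lemma 7(i), a chain from $x$ reaches their sides with probability at most $2^{-c\log^2R}$. Thus

$$|\nu^q(x-z)-\nu^q(x-z')|\le r^{-20}\quad\text{if }\ell(z)=\ell(z'). \tag{18}$$

*Step 3. Differences of solutions are nearly deterministic.* Let $D=V_z^q-V_{z'}^{q'}$, let $\omega$ refer to $D$, and put $\sigma(x)=\|D(x)-\mathbb ED(x)\|_m$ and $\rho=r^{-3a/4}R$. By (17), the values of $D$ at sites more than $2r_4$ apart are independent, up to errors $O(r^{-20})$. Symmetrization, followed by Lemmas 9(ii) and 8, gives

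$$\sigma(x)\le2\|\omega(x,3r_4)\|_m+Cr^{-20}\le Cr^{-a/8}\|\omega(x,\rho)\|_m+Cr^{-20}.$$

Run either chain from a point of $\bar B(x,\rho)$ down to the first level set of $\ell$ below that ball. By Lemma 7(i), it stays in $B^+=B(x,\rho\log^3r)$ except with probability $r^{-100}$. So $\omega(x,\rho)$ exceeds the oscillation of $D$ on that part of the level set by at most $r^{-20}$. By (18), and since $|B^+|\le r^{2d}$,

$$\|\omega(x,\rho)\|_m\le2r^{2d/m}\max_{B^+}\sigma+C|q-q'|\rho\log^3r+Cr^{-20}. \tag{19}$$

As $m$ is large, it follows that
$$\sigma(x)\le r^{-a/10}\max_{B^+}\sigma+|q-q'|\rho+Cr^{-20}.$$
Start from $\sigma\le r^4$ and iterate $300/a$ times. For $x,z,z'\in B(0,3R)$ we obtain

$$\sigma(x)\le2|q-q'|\rho+Cr^{-20}. \tag{20}$$

The case $z=z'=x$ yields (16).

*Step 4. The mean is affine.* Take $q=q'$, $z=0$ and $z'=e_i$ in (19) and (20). They show that all second differences of $\nu^q$ are at most $r^{-19}$ on $B(0,2R)$. With (18) this gives
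$$\nu^q(x)-\nu^q(0)=c_q\ell(x)+O(R^4r^{-19}),\qquad x\in\bar B(0,R),$$
where $c_q=\nu^q(e_1)-\nu^q(0)$. Since $|\nu^q|\le2r_3^2$, we have $c_q=O(r^{-4a})$. Applying (20) to $V_0^q-V_x^q$ completes (15). $\square$

**LEMMA 11.** *There are numbers $\mu'_q\in[0,2M|q|^2]$ with $c_q\,v\cdot\mathbf 1=-\mu'_q+O(r^{-13})$.*

PROOF. We show that $G(\xi_q)=O(r^{-13})$. The lemma then follows from (4) and (5), because $v\cdot q=0$ and $c_q$ is small.

Call the origin *nice* if $\Omega$ occurs and, on $\bar B(0,R)$, we have $|F^q|\le r^3$ and $|V_0^q-\xi_q\cdot x-F^q|\le r^{-13}$. Define nice sites by translation. By (14) and (15), a site fails to be nice with probability at most $r^{-m/2}$. Let $Y_x=w_x+r^4$ at such sites, and $Y_x=0$ elsewhere. The field $Y$ has Euclidean range at most $r^3$. As $m$ is large, (3) gives $\sum_SY_x\le r^{-13}|S|$ for all large connected $S\ni0$.

Let $V=V_L^{\xi_q}$ and $D=V-\xi_q\cdot x-F^q$, with $F^q$ truncated at $\pm r^3$. Cut the chain of $V$ into moves of radius $R$ from nice sites and single steps from other sites. By Lemma 1(i), a move raises the expectation of $D$ by at most $2r^{-13}$. A single step from $x$ raises it by at most $Y_x$. The path is self-avoiding, and has expected length $O(L)$ by Lemma 2. So $D(0)\ge-Cr^{-13}L$ for large $L$.

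For the upper bound, let $x$ be a nice site with $\bar B(x,R)$ inside the cube. Run the chain of $V_x^q$ until $t$ has dropped by $r_4^2$. By Lemma 7(i), it leaves $B(x,R)$ first with probability at most $r^{-100}$, and $V$ varies by at most $r^5$ on that ball. Hence there is a site $x'\in\bar B(x,R)$, with $t$ lower by $r_4^2+O(1)$, such that $D(x)\le D(x')+3r^{-13}$. At a site that is not nice, $D(x)\le D(x-e_1)+Y_x$.

Repeating these choices from the origin gives distinct sites along a lattice path of length $O(L)$. It ends at bounded distance from the boundary of the cube, where $D\le o(L)$ by Lemma 1(i). So $D(0)\le Cr^{-13}L$ for large $L$. $\square$

PROOF OF THEOREM 2. Choose a net of at most $r^{3d}$ tilts such that each $q$ with $|q|\le\zeta'/R$ is within $R^{-3}$ of a net point of no greater length. For $q$ in the net, put
$$\chi'^q=F^q-F^0-\mathbb E(F^q-F^0).$$
Reset all these functions to zero at any site where $|\chi'^q-\chi'^{q'}|\le\zeta'R|q-q'|+1/2R$ fails for some pair. For other $q$, take $\chi'^q$ and $\mu'_q$ from the net point.

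Let $\Theta=t+F^0$ wherever this is within $r^{-0.8a}$ of $\Phi^\sharp$, and $\Theta=\Phi^\sharp$ elsewhere. Let $\mathcal E_z$ be the event that $B(z,10R)$ is clean and that, for each net point $q$, some solution on $B(z,R)$ is within $1/2R$ of $\Theta+q\cdot y+\chi'^q-\mu'_qt$, and within $r^{-10}$ when $q=0$.

Since $\ell=(v\cdot\mathbf 1)t+O(|y|)$, Lemma 11 gives $c_q\ell+\mu'_qt=O(r^{-13}R^2+|q|^2R)$ on $\bar B(0,R)$. Lemmas 9(i) and 10, with Markov's inequality and a union bound, therefore yield

$$\mathbb P(\mathcal E_z\text{ fails})\le r^{-am/7}. \tag{21}$$

The new bad sites are those within $3R$ of a site where $\mathcal E$ fails. The new surcharges are the surviving old ones together with the standard ones of radius $R$. A site that carries a surviving surcharge is indeed bad, since its cluster is not light.

For $0<\theta\le c_0$, with $c_0=c_0(d)$ small, apply Lemma 6 to $-\theta(\pi_{z,R}+2d(t-t(z))/R^2)$. Multiply the result by $1+2d\theta R^{-2}$ and adjust the additive constant. This gives a function $S_{z,\theta}$ with

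$$\mathcal HS_{z,\theta}\le(1+2d\theta R^{-2})w^\sharp\ \text{ on }B(z,R),\qquad|S_{z,\theta}-\Phi^\sharp+\theta\pi_{z,R}|\le r^{-0.9a}. \tag{22}$$

We take the largest such function, so that the choice is local and covariant.

If $\mathcal E_z$ fails, put $\psi_z=S_{z,\theta}+\theta/2$ with $\theta=r^{-0.7a}$. If $\mathcal E_z$ holds, let $V$ be the largest subsolution on $B(z,R)$ within $r^{-10}$ of $\Theta$, and put
$$\psi_z=(1-r^{-9})V+r^{-9}(S_{z,c_0}+c_0/2).$$
These pieces satisfy the inequalities of Lemma 1(iv). Let $\Phi'$ be their envelope. Then

$$|\Phi'-\Phi^\sharp|\le2r^{-0.7a}, \tag{23}$$

and $|\Phi'-\Theta|\le r^{-9}$ on $\bar B(z,R)$ when $z$ is good. Each new object is determined by the costs within distance $100R$.

Conditions (A) and (D) follow from (22), (23) and the standard surcharges. For a surviving surcharge, note that $\Phi^\sharp$ equals $\Phi$ or $\phi_{\mathcal C}(\Phi)-1$ on $\bar Q$, so that $\operatorname{osc}_{\bar Q}\Phi'\le l-\zeta+4r^{-0.7a}\le l-\zeta'$. Condition (C) is contained in $\mathcal E_z$. Conditions (B) and (E) follow from (23) and Lemmas 6 and 9(ii).

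It remains to prove (F) for a set $\Gamma$ of $R$-cells. Call a cell *heavy* if it carries a surviving surcharge. Within $r_3$ of a heavy cell, either $J$ of the $r$-cells contain old bad sites, or weight $\log r$ has been removed. Fix $\Gamma_1\subset\Gamma$, and let $\Lambda$ be the set of $r$-cells within distance $R$ of it. If all cells of $\Gamma_1$ are heavy, their surviving weight $W^\sharp(\Gamma_1)$ satisfies

$$JW^\sharp(\Gamma_1)\le JW(\Lambda)+\tfrac12\beta\,\#(\Lambda)\log r-c_dJ|\Gamma_1|\log r.$$

Since $|\Lambda|\le r^d|\Gamma_1|$, (13) gives
$$\mathbb E\big[e^{JW^\sharp(\Gamma_1)};\text{ all cells of }\Gamma_1\text{ are heavy}\big]\le(e\,r^{-c_dJ})^{|\Gamma_1|}.$$

Choose a maximal $\Gamma_2\subset\Gamma$ whose cells are more than $300R$ from each other and from $\Gamma_1$. Then $|\Gamma_1|+|\Gamma_2|\ge c_d|\Gamma|$. By (21), each cell of $\Gamma_2$ contains a new bad site with probability at most $r^{-am/8}$. These events are independent of each other and of the variable just estimated.

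Sum over the possible sets $\Gamma_1$ of heavy cells, and allow weight $1$ per cell for the standard surcharges. The left side of (F) is at most
$$\big(2e^{J+1}r^{-c_d\min(J,am)}\big)^{|\Gamma|}\le R^{-\beta|\Gamma|},$$
by the choice of $m$, $J$ and $R_0$. With Lemma 4 this completes the induction. $\square$

PROOF OF THEOREM 1. We take $c(u)=1/|u|_*$, so that $c(u)\,u\cdot x=t(x)$, and write $T=T_u$. Constants may now depend on $R_0$. An index $j$ refers to the scheme of radius $R_j$. In passing from $j$ to $j+1$ we keep the notation $r,R$.

Let $\mathcal B_j(x)$ be the event that $B(x,20R_{j+1})$ contains a bad site of scheme $j$. By (F), its probability is at most $R_j^{-\beta/2}$. If it does not occur, (23) gives $|\Phi_{j+1}(x)-\Phi_j(x)|\le\zeta_{j+1}$. With (A), this shows that $\sup_i|\Phi_i(x)-t(x)|$ exceeds $R_j^2$ with probability at most $2R_j^{-\beta/2}$. Hence

$$\mathbb E\sup_j|\Phi_j(x)-t(x)|^n\le C. \tag{24}$$

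*Upper bound.* Put $h_j=R_j^{2-a}$. We claim that, for a bounded sequence $a_j$,

$$T(z)\le\Phi_j(z)+a_j\quad\text{if }z\text{ is good for scheme }j\text{ and }h_j-1<t(z)\le h_j. \tag{25}$$

For $j=0$ this follows from Lemma 1(i).

Let $z$ be good for scheme $j+1$, with $h_j<t(z)\le h_{j+1}$. Then $B(z,10R)$ is clean. Let $V$ be the solution on $B(z,R)$ from Lemma 9(i), and run its chain until $t\le h_j$. By Lemma 7(i), it leaves the ball first with probability at most $r^{-100}$. If it stops outside the zones, (25) applies at the endpoint. In every case $T-V\le r^5$ at the endpoint. So

$$T(z)\le\Phi_{j+1}(z)+a_j+\zeta_{j+1}+r^5P^z(\text{the chain stops in a zone}). \tag{26}$$

If $t(z)>h_{j+1}-1$, the zones that meet $\{t\le h_j\}$ are at distance at least $r_4$ from $z$. By Lemma 7(ii), the last probability is then at most $r^{-10}$. This proves (25) with $a_{j+1}=a_j+2\zeta_{j+1}$.

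Now take any $x$ with $h_j<t(x)\le h_{j+1}$. Off $\mathcal B_j(x)\cup\mathcal B_{j+1}(x)$, the site $x$ is good and the last term of (26) vanishes. Thus $T(x)\le\Phi_{j+1}(x)+C$. Summing the costs along a straight path to the target gives $\|T(x)\|_{2n}\le CR_{j+1}^2$. As $\beta\ge10n$, the exceptional event contributes a bounded amount to the $n$th moment. A straight path also handles $t(x)\le h_0$. By (24), $\mathbb E((T(x)-t(x))^+)^n\le C$.

*Lower bound.* The functions $\Phi_j$ may be large at rare points of the target, so we modify their construction near it. Put

$$\kappa_j(t)=\sum_{i\le j}\zeta_i^{1/3}R_i^{-2}\,1\{t\le10R_i^2\}.$$

We construct $\tilde\Phi_j$, equal to $\Phi_j$ where $t>6R_j^2$. It will satisfy (A) and (B) with the same surcharges and with costs $e^{\kappa_j}\bar w_j$. It will satisfy (D) at every site that is bad or has $t\le8R_j^2$. At all other sites it then inherits (C). The proof of Lemma 4 allows $\tilde\Phi_0=t$.

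Given $\tilde\Phi_j$, Lemma 5 remains true, because its proof uses only (A), (B), and one of (C) and (D) at each site. Keep the same clusters and remove the same weights. Define $\tilde\Phi^\sharp$ as before, except that (10) is also used on every light zone not contained in $\{t>R^2\}$. Lemma 6 holds with costs $e^{\kappa_j}w^\sharp$, on omitting its last replacement in those zones. Moreover $\tilde\Phi^\sharp=\Phi^\sharp$ where $t>2R^2$.

Replace $\Theta$ by $\tilde\Phi^\sharp$ where $t\le2R^2$, and form the envelope as before, treating $\mathcal E_z$ as failing whenever $t(z)\le4R^2$. The pieces centered at the other sites are unchanged. At low sites, the new term of $\kappa_{j+1}$ takes the place of the standard surcharges in paying for the factor in (22). So the envelope $\tilde\Phi_{j+1}$ has the required properties.

Where $t\le R^2$ we have $\tilde\Phi_{j+1}\le\tilde\Phi_j+\zeta_{j+1}$, since (10) never raises the function. Where $t>R^2$, (A) gives $\tilde\Phi_{j+1}\le2t$. Hence $\tilde\Phi_j\le2t^++1$ for all $j$. The proof of (24) applies to $\tilde\Phi_j$. By the Borel–Cantelli lemma, $\tilde\Phi_j$ converges almost surely to a function $\tilde\Phi$ with $\mathcal H\tilde\Phi\le e^{\kappa(t)}w$, where $\kappa=\lim\kappa_j$.

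The function $\kappa$ is bounded, nonincreasing, and integrable on $[0,\infty)$. Define $\phi$ by $\phi(0)=0$ and $\phi'(s)=\exp(-\kappa((s-1)/2))$. Then $s-C\le\phi(s)\le s^+$. By Lemma 1(ii), $\phi(\tilde\Phi)$ is a subsolution on $\{t>0\}$.

By (2) and (3), the chain of $T$ has $E^x\tau<\infty$. Therefore
$$T(x)-\phi(\tilde\Phi(x))\ge-1-2E^x[t(X_k);\tau>k]\longrightarrow-1\qquad(k\to\infty).$$
So $T\ge\tilde\Phi-C$, and (24) for $\tilde\Phi_j$ bounds $\mathbb E((t(x)-T(x))^+)^n$. $\square$

**COROLLARY 1.** *Under the hypotheses of Theorem 1, and for the same directions $u$, equation (1) has a solution $c(u)\,u\cdot x+\chi(x)$ on all of $\mathbb Z^d$, where $\chi$ is a translation covariant function of the costs and $\mathbb E|\chi(0)|^n<\infty$.*

PROOF. By the argument for (24), $\Phi_j$ converges almost surely, and each site is eventually good. By (C) with $q=0$, the limit solves (1). $\square$

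**EXAMPLE 1.** Let the half-space $\{u\cdot x\le0\}$ be occupied at time zero. Each occupied site hits each neighbor at rate $k$, and a site becomes occupied at its $k$th hit. For $k=1$ this is the bond version of the Eden model, that is, first-passage percolation with exponential passage times. For larger $k$ it is the noise-reduced model.

Let $d\ge10^4$, fix $n\ge2$ and $\epsilon>0$, and let $k$ be sufficiently large. Then for $u$ outside a set of normalized measure $\epsilon$, the occupation times have uniformly bounded variance. Moreover, at any time $s\ge0$, a site at Euclidean distance $h$ ahead of the plane $\{c(u)\,u\cdot x=s\}$ is occupied with probability at most $Ch^{-n}$. A site at distance $h$ behind it is vacant with probability at most $Ch^{-n}$. The constant does not depend on $s$.

PROOF. We use Sellke's threshold construction [17]. Give each site a Poisson process of rate $k$. Let its hits occur when its exposure, the time integral of its number of occupied neighbors, passes the points of that process. If $w_x$ is the $k$th point, the occupation times satisfy (1). The $w_x$ are i.i.d. gamma variables with mean $1$ and variance $1/k$. For each $N$ they are $N$-concentrated once $k$ is large. Theorem 1 and Markov's inequality give the assertions. $\square$

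**EXAMPLE 2.** Let $w_x=1+\lambda Y_x$, where the $Y_x$ are i.i.d. and $|Y_x|\le1$. No density is needed. For $|\lambda|\le1/N$ these costs are $N$-concentrated. So for $d\ge10^4$, small $\lambda$ and most orientations, the optimal cost of reaching a half-space has bounded variance, however far away the particle starts.
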